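\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\pack}{\mathrm{pack}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ball}{\textsc{Ball-CSP}}
\newcommand{\PBall}{\textsc{Promise-Ball-CSP}}
\newcommand{\search}{\texttt{search}}
\newcommand{\finish}{\texttt{finish}}
\spnewtheorem{hypothesis}[theorem]{Hypothesis}{\bfseries}{\itshape}

\begin{document}
\pagestyle{headings}

\title{Conditionally Optimal Local Search for Skewed Hamming Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A strongly connected graph $G$ on $d$ colors defines a skewed Hamming distance on the assignments of a $(d,k)$-CSP formula. We study the time needed to search a ball of radius $r$, for fixed $G$ and $k\ge3$. We define an explicit number $b=b(G,k)$ and give a deterministic algorithm that finds a satisfying assignment in time $(b+\varepsilon)^r\poly(n)$ and polynomial space whenever the ball contains one. If no sphere of positive radius in $G$ consists of a single color, the assignment found lies in the ball. For the ordinary Hamming distance and every $d\ge3$, this lowers the base for finding a nearest solution from $k(d-1)$ to $(k-1)(d-1)$. For every $G$ the base $b$ is optimal, unless satisfiability of circuits with $N$ inputs and $N^2/\log^2N$ gates can be decided in time $2^{(1-\delta)N}$ for some $\delta>0$. We also prove, without any assumption, that no graph on the colors improves the worst-case base of Sch\"oning's random walk, and that every strongly connected vertex-transitive graph attains it. This answers a question of Scheder.
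\end{abstract}

\section{Introduction}

A $(d,k)$-CSP formula has $n$ variables that take \emph{colors} from $[d]=\{1,\dots,d\}$. It is a conjunction of \emph{constraints}, each a disjunction of at most $k$ \emph{literals} $(v\ne c)$ on distinct variables. Local search starts from an assignment $\alpha$ and repeatedly recolors a variable of a violated constraint. Its basic task is to find a solution when there is one at distance at most $r$ from $\alpha$.

This task has two versions. In \Ball, the solution found must itself be within distance $r$. In \PBall, any solution will do. For the Hamming distance, the branching method of Dantsin et al.~\cite{dantsin} solves the first in time $(k(d-1))^r\poly(n)$. Sch\"oning's random walk~\cite{schoening} has the smaller base $(k-1)(d-1)$, but it may leave the ball, so it solves only the second. The same holds for its derandomization by Moser and Scheder~\cite{moser}, which has base $k-1+\varepsilon$ for $d=2$. For \Ball\ with $(d,k)=(2,3)$, Kutzkov and Scheder~\cite{kutzkov} obtained the base $2.562$.

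Scheder~\cite{scheder} proposed to measure distance along a graph $G$ on the colors. If $G$ has out-degree $\Delta$, his algorithm \texttt{G-searchball} solves \Ball\ with base $\Delta k$. He showed that, for this algorithm combined with covering codes, the directed cycle is the best vertex-transitive graph. He also observed that Sch\"oning's walk has the same bound on the directed cycle as on the complete graph. He asked which graph is best for the walk, and guessed that none beats the original.

The Exponential Time Hypothesis has since been refuted (\cite{openai}; see~\cite{mit} for an account), so $(d,k)$-CSP can be solved in time $2^{o(n)}$. This does not determine the cost of searching a ball, since $n$ can be exponentially larger than $r$. We show that this cost is governed by a single equation. For a vertex-transitive graph with $d_i$ colors at distance $i$ from a given color, let $b$ be the positive solution of
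\[
  \sum_{i\ge0} d_i\,b^{-i}=\frac{k}{k-1}\ .
\]
Section~\ref{sec-base} defines $b$ for all strongly connected graphs. For $k\ge3$ we prove the following.
\begin{enumerate}
\item \PBall\ has a deterministic algorithm with base $b+\varepsilon$. So does \Ball, provided that no sphere of positive radius in $G$ consists of a single color. This covers the Hamming distance for all $d\ge3$.
\item Neither problem has an algorithm with base smaller than $b$, unless exhaustive search can be beaten by an exponential factor for circuits of nearly quadratic size.
\item No graph improves the worst-case base $d(k-1)/k$ of Sch\"oning's algorithm, and all strongly connected vertex-transitive graphs attain it.
\end{enumerate}
The first and third results are unconditional, and none of the proofs uses the subexponential algorithms. Here are some examples of the bases.

\begin{center}
\begin{tabular}{l|c||c|c|l}
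$G$ & $(d,k)$ & \texttt{G-searchball} & $b$ & base $b+\varepsilon$ attained for\\ \hline
complete & $(3,3)$ & $6$ & $4$ & both versions\\ \hline
complete & $(5,4)$ & $16$ & $12$ & both versions\\ \hline
undirected cycle & $(5,3)$ & $6$ & $2+2\sqrt2$ & both versions\\ \hline
directed cycle & $(3,3)$ & $3$ & $1+\sqrt3$ & promise version\\ \hline
complete & $(2,3)$ & $3$ & $2$ & promise version~\cite{moser}
\end{tabular}
\end{center}

Sch\"oning's walk beats plain branching because it can undo its mistakes. To stay inside the ball, we let it make only mistakes that cost no distance: once a variable has left its initial color, it moves among colors at the same distance from that color. With suitable probabilities, two such colors suffice to recover the whole advantage of the walk. For the lower bound, we build a formula that guesses $\log_2 b$ bits per unit of distance, and then evaluates a circuit on these bits using a negligible amount of further distance.

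Several ingredients come from earlier work. Moves that preserve the distance from the center are used in~\cite{kutzkov} for the variables of a $3$-clause. Our derandomization follows Moser and Scheder~\cite{moser}, who treat many disjoint violated constraints at once with a covering code, and branch when there are few. The equation for $b$ appears for the directed cycle in the appendix of~\cite{scheder}, which refers to Giurgiu~\cite{giurgiu} for the analysis of such walks. Our reduction lists all values of blocks of variables, a standard device in fine-grained complexity~\cite{pw}.

\subsection*{Organization of this paper}

Section~\ref{sec-base} defines the problems and the base $b$. Section~\ref{sec-algorithm} presents the algorithm, and Section~\ref{sec-optimal} proves the lower bound. Section~\ref{sec-walk} answers the question about Sch\"oning's walk. A routine lemma on circuits is proved in the appendix.

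\section{$G$-Balls and the Base of a Graph}
\label{sec-base}

Throughout, $d\ge2$ and $k\ge3$ are constants, formulas have no repeated constraints, and $\log$ is binary. Let $G$ be a strongly connected directed graph on $[d]$. Write $d_G(a,c)$ for the length of a shortest path from $a$ to $c$. Following~\cite{scheder}, put
\[
 d_G(\alpha,\beta)=\sum_v d_G(\alpha_v,\beta_v),\qquad
 B_r(\alpha)=\{\beta\in[d]^n : d_G(\alpha,\beta)\le r\}\ .
\]
The input of both problems is a formula $F$, a center $\alpha$ and an integer radius $r$, which we may assume to be at most $dn$. If $B_r(\alpha)$ contains a satisfying assignment, an algorithm for \Ball\ must output one from $B_r(\alpha)$, and an algorithm for \PBall\ must output one from $[d]^n$. Trying $r=0,1,2,\dots$ turns an algorithm for \Ball\ into one that finds a nearest solution.

\begin{definition}
For $a\in[d]$ let $f_a(x)=\sum_{c\in[d]}x^{d_G(a,c)}$. Let $\lambda\in(0,1)$ be the solution of
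\[
 \max_{a}f_a(\lambda)=\frac{k}{k-1}\ .
\]
The \emph{base} of $G$ is $b=b(G,k)=1/\lambda$.
\end{definition}
The solution exists and is unique, because $\max_a f_a$ increases continuously and strictly from $1$ to $d$ on $[0,1]$. For the complete graph $K_d$ we have $f_a(x)=1+(d-1)x$, so $b=(k-1)(d-1)$.

\begin{definition}
Two distinct colors $c,c'$ are \emph{twins with respect to} $a$ if $d_G(a,c)=d_G(a,c')$. The graph $G$ \emph{has twins} if, for every $a$, every color $c\ne a$ has a twin with respect to $a$.
\end{definition}
For example, $K_d$ has twins for $d\ge3$, and so do undirected odd cycles. Directed cycles do not.

\section{Searching a $G$-Ball}
\label{sec-algorithm}

\begin{theorem}
\label{thm-upper}
Let $k\ge3$, let $G$ be strongly connected, and let $\varepsilon>0$. Then \PBall\ can be solved deterministically in time $(b+\varepsilon)^r\poly(n)$ and polynomial space. If $G$ has twins, the same holds for \Ball.
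\end{theorem}

Fix a rational $x\in(0,\lambda)$ with $1/x\le b+\varepsilon$, and put $z=\max_a f_a(x)-1$. Then
\[
 0<z<\frac1{k-1}\le\frac12\ .
\]

\subsection{Gadgets}

We attach a small automaton to each variable. A \emph{gadget} for the color $a$ consists of a finite set of states, a color $\col(s)$ for each state $s$, a start state $o$ of color $a$, rates $A(s,s')\ge0$, and rational weights $\varphi(s,c)\in[0,1]$. The weight $\varphi(s,c)$ measures how good it is to be in state $s$ when the correct color is $c$. Write
\[
 D(s,c)=\sum_{s'}A(s,s')\bigl(\varphi(s',c)-\varphi(s,c)\bigr)\ .
\]
We require the following for all states $s$ and colors $c$.
\begin{description}
\item[(G1)] $\varphi(o,c)=x^{d_G(a,c)}$.
\item[(G2)] $\varphi(s,\col(s))=1$ and $\sum_{c'\ne\col(s)}\varphi(s,c')\le z$.
\item[(G3)] $D(s,\col(s))\ge -z$, and $D(s,c)\ge\varphi(s,c)$ if $c\ne\col(s)$.
\end{description}
The gadget is \emph{safe} if $\varphi(s,c)>0$ implies $d_G(a,\col(s))\le d_G(a,c)$.

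\begin{lemma}
\label{lem-gadget}
Every color has a gadget. If $G$ has twins, every color has a safe gadget.
\end{lemma}
\begin{proof}
Fix $a$. Put $w_c=x^{d_G(a,c)}$ and $W=\sum_{c\ne a}w_c$, so that $W\le z$. In both constructions the weights of $o$ are given by (G1), and all rates and weights not mentioned are zero. Property (G2) will be immediate. Property (G3) is trivial when $\varphi(s,c)=0$, so we check only the other cases.

\emph{Safe gadget.} The states are the colors, with $o=a$. If $c\ne a$ has $t_c\ge1$ twins with respect to $a$, put $u_c=z/t_c$. For every twin $c'$ of $c$ set
\[
 \varphi(c,c)=1,\qquad \varphi(c,c')=u_c,\qquad
 A(a,c)=w_c,\qquad A(c,c')=\frac{u_c}{1-u_c}\ .
\]
This gadget is safe. Twins have equal values of $w$ and of $u$, and therefore
\begin{align*}
 D(a,a)&=-W\ge-z, & D(a,c)&=w_c(1+z)-Ww_c\ge w_c,\\
 D(c,c)&=-t_cu_c=-z, & D(c,c')&=u_c\ .
\end{align*}

\emph{General gadget.} Besides $o$, there are two states for each $c\ne a$: a state $c^+$ of color $c$ and a state $c^-$ of color $a$. Set
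\[
 \varphi(c^+,c)=\varphi(c^-,a)=1,\qquad \varphi(c^+,a)=\varphi(c^-,c)=z,
\]
\[
 A(o,c^+)=\frac{w_c}{1-z},\qquad A(c^+,c^-)=A(c^-,c^+)=\frac{z}{1-z}\ .
\]
Then $D(o,a)=-W\ge-z$ and $D(o,c)=w_c(1-W)/(1-z)\ge w_c$. Moreover, $D(c^+,c)=D(c^-,a)=-z$ and $D(c^+,a)=D(c^-,c)=z$. \qed
\end{proof}

Give each variable $v$ a gadget for the color $\alpha_v$. For \Ball, use safe gadgets. A \emph{configuration} $\sigma$ assigns a state to every variable, and thereby defines an assignment $\col(\sigma)$. Its \emph{potential} with respect to an assignment $\beta$ is
\[
 \Phi(\sigma,\beta)=\prod_v\varphi_v(\sigma_v,\beta_v)\le1\ .
\]
The configuration $\sigma^0$ of start states has $\Phi(\sigma^0,\beta)=x^{d_G(\alpha,\beta)}$.

Let $M$ be $k$ times the largest total rate leaving a state in any of the gadgets. A \emph{random step} on a constraint $C$ changes at most one variable. For each variable $v$ of $C$ and each state $s'$, it moves $v$ to $s'$ with probability $A_v(\sigma_v,s')/M$. With the remaining probability it does nothing. Put
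\[
 \gamma=1+\frac{1-(k-1)z}{M}>1\ .
\]

\begin{lemma}
\label{lem-drift}
Suppose that $\col(\sigma)$ violates $C$, that $\beta$ satisfies $C$, and that $\Phi(\sigma,\beta)>0$. Then a random step on $C$ multiplies $\Phi(\sigma,\beta)$ by a factor whose expectation is at least $\gamma$.
\end{lemma}
\begin{proof}
The expectation is
\[
 1+\frac1M\sum_{v\text{ in }C}\frac{D_v(\sigma_v,\beta_v)}{\varphi_v(\sigma_v,\beta_v)}\ .
\]
Some variable of $C$ has $\beta_v\ne\col(\sigma_v)$, and its term is at least $1$. There are at most $k-1$ other terms, and each is at least $-z$. \qed
\end{proof}

\subsection{Covering Codes for Steps}

We now replace random steps by short lists of moves. Constraints are called \emph{disjoint} if no two of them share a variable.

\begin{lemma}
\label{lem-code}
There is a constant $t$ with the following property. Given $\sigma$ and $t$ disjoint constraints of $F$ violated by $\col(\sigma)$, one can compute in polynomial time a list $\mathcal L$ of $O(1)$ pairs $(\sigma',j)$, where $\sigma'$ is a configuration and $j\ge1$ is an integer, such that
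\begin{enumerate}
\item $\sum_{(\sigma',j)\in\mathcal L}2^{-j}\le1$, and
\item for every satisfying assignment $\beta$ with $\Phi(\sigma,\beta)>0$, some $(\sigma',j)\in\mathcal L$ has $\Phi(\sigma',\beta)\ge2^j\,\Phi(\sigma,\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any $\beta$ that satisfies the $t$ constraints and has $\Phi(\sigma,\beta)>0$. Obtain $\sigma'$ by independent random steps on these constraints, and put $R=\Phi(\sigma',\beta)/\Phi(\sigma,\beta)$. By Lemma~\ref{lem-drift} and disjointness, $\E[R]\ge\gamma^t$. Also $R\le\Lambda^t$, where $1/\Lambda$ is the smallest positive weight in any gadget.

Take $t$ with $\gamma^t\ge4$, and let $J$ be the set of integers $j$ with $\gamma^t/4<2^j\le\Lambda^t$. These are positive, and $|J|=O(t)$. Values of $R$ below $\gamma^t/2$ contribute at most $\gamma^t/2$ to $\E[R]$. Hence $\sum_{j\in J}2^{j+1}\Pr[R\ge2^j]\ge\gamma^t/2$, and for some $j\in J$,
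\[
 \Pr[R\ge2^j]\ge p_j:=\frac{\gamma^t}{4|J|\,2^j}\ .
\]
Let $K=kt\ln d+1$. For every $j\in J$, sample $\lceil K/p_j\rceil$ configurations $\sigma'$ independently, and add the pairs $(\sigma',j)$ to $\mathcal L$. The second property fails for a fixed $\beta$ with probability at most $e^{-K}<d^{-kt}$. It depends only on the values of $\beta$ on at most $kt$ variables, so some choice of $\mathcal L$ works for all $\beta$. Furthermore,
\[
 \sum_{j\in J}\lceil K/p_j\rceil\,2^{-j}\le\frac{|J|\,(4|J|K+4)}{\gamma^t}=\frac{O(t^3)}{\gamma^t}\ ,
\]
which is at most $1$ for a large constant $t$. Only the states and colors of at most $kt$ variables are involved, so a suitable list can be found by exhaustive search. \qed
\end{proof}

\subsection{The Algorithm}

Call an assignment \emph{acceptable} if it satisfies $F$ and, in the case of \Ball, lies in $B_r(\alpha)$. The algorithm calls $\search(\sigma^0,x^{-r})$ and halts at its first output. The procedure \finish\ carries a partial assignment $\tau$, whose variables we call \emph{frozen}.

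\begin{algorithm}
\caption{\search(configuration $\sigma$, budget $B$)}
\begin{algorithmic}[1]
\STATE \textbf{if} $B<1$ \textbf{then return}
\IF{$\col(\sigma)$ satisfies $F$}
\STATE output it if it is acceptable; \textbf{return}
\ENDIF
\STATE $\mathcal M\leftarrow$ a maximal set of disjoint constraints violated by $\col(\sigma)$
\IF{$|\mathcal M|\ge t$}
\STATE $\mathcal L\leftarrow$ the list of Lemma~\ref{lem-code} for $t$ constraints of $\mathcal M$
\STATE \textbf{for} $(\sigma',j)\in\mathcal L$ \textbf{do} $\search(\sigma',2^{-j}B)$
\ELSE
\STATE \textbf{for} all colorings $\tau$ of the variables of $\mathcal M$ \textbf{do} $\finish(\sigma,\tau,B)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{\finish(configuration $\sigma$, partial assignment $\tau$, budget $B$)}
\begin{algorithmic}[1]
\STATE \textbf{if} $B<1$ \textbf{then return}
\STATE $\alpha'\leftarrow\col(\sigma)$, overwritten by $\tau$
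\IF{$\alpha'$ satisfies $F$}
\STATE output it if it is acceptable; \textbf{return}
\ENDIF
\STATE $C\leftarrow$ a constraint violated by $\alpha'$
\FOR{all variables $v$ of $C$ that are not frozen, and all $c\ne\col(\sigma_v)$}
\STATE $\finish(\sigma,\ \tau[v:=c],\ \varphi_v(\sigma_v,c)\,B)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm-upper}]
We may assume that $F$ has no empty constraint.

\emph{Correctness.} Let $\beta\in B_r(\alpha)$ satisfy $F$. A call of \search\ is \emph{good} if $\Phi(\sigma,\beta)\ge1/B$. A call of \finish\ is \emph{good} if $\tau$ agrees with $\beta$ and the product of $\varphi_v(\sigma_v,\beta_v)$ over the variables that are not frozen is at least $1/B$. The first call is good, and every good call has $B\ge1$.

Suppose a good call finds that its current assignment satisfies $F$. For \PBall\ we are done. For \Ball, every variable is either frozen at $\beta_v$ or has $\varphi_v(\sigma_v,\beta_v)>0$. The gadgets are safe, so in both cases its current color is at distance at most $d_G(\alpha_v,\beta_v)$ from $\alpha_v$. The assignment therefore lies in $B_r(\alpha)$ and is output.

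Every other good call has a good child. If $|\mathcal M|\ge t$, this is Lemma~\ref{lem-code}. If $|\mathcal M|<t$, take the $\tau$ that agrees with $\beta$, and recall that weights are at most $1$. In \finish, $\beta$ differs from $\alpha'$ on some variable $v$ of $C$. This variable is not frozen, and the child with $c=\beta_v$ is good. Since the recursion is finite, as we show next, an acceptable assignment is output.

\emph{Running time.} The constraint $C$ chosen in \finish\ always contains a frozen variable. Otherwise it would be violated by $\col(\sigma)$ and disjoint from all constraints of $\mathcal M$, contradicting maximality. By (G2), the budgets of the children thus sum to at most $(k-1)zB\le B$, and each is at most $B/2$.

Give a call of \search\ the weight $d^{kt}B$, and a call of \finish\ the weight $B$. By the above and Lemma~\ref{lem-code}, the children of any call have total weight at most that of the call. So each level of the recursion has at most $d^{kt}x^{-r}$ calls with $B\ge1$. Only these have children, and each has $O(1)$ of them. Along any path the budget shrinks by a factor of at least $2$ in all steps but one, so the depth is $O(r+1)$. Budgets are rationals with $O(n)$ bits. The algorithm therefore needs time $x^{-r}\poly(n)\le(b+\varepsilon)^r\poly(n)$ and polynomial space. \qed
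\end{proof}

\section{Optimality of the Base}
\label{sec-optimal}

Our lower bound rests on the following assumption.

\begin{hypothesis}
\label{hyp}
There is no $\delta>0$ for which satisfiability of boolean circuits with $N$ inputs and at most $N^2/\log^2N$ gates of fan-in two can be decided in time $O(2^{(1-\delta)N})$.
\end{hypothesis}

This is a stronger assumption than the same statement for circuits of arbitrary polynomial size. The refutation of the Exponential Time Hypothesis does not contradict it. The bounds reported in~\cite{mit} give time $2^{O(S/\sqrt{\log S})}$ for circuits of size $S$, which beats $2^N$ only for $S=O(N\sqrt{\log N})$.\footnote{The preprint~\cite{kn} announced the base $(k+1)/2$ for the boolean promise problem. For $k\ge4$ this would refute the randomized form of Hypothesis~\ref{hyp}. To our knowledge the claim was withdrawn.}

\begin{theorem}
\label{thm-lower}
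Let $k\ge3$, let $G$ be strongly connected, and let $1\le c<b(G,k)$. Under Hypothesis~\ref{hyp}, no algorithm with running time $c^r\poly(n)$ distinguishes formulas that have a solution in $B_r(\alpha)$ from unsatisfiable formulas. In particular, neither \Ball\ nor \PBall\ can be solved in this time.
\end{theorem}

The reduction is deterministic. The theorem thus extends to randomized algorithms if the hypothesis is assumed for them.

\subsection{Word Programs}

A \emph{word program} of word length $w$ has $q$ input registers, each holding a word from $\{0,1\}^w$, followed by $m$ instructions. An instruction $g:=h(g',g'')$ fills a new register $g$ with a function of two earlier registers. The function $h$ is arbitrary and is given by its table. The program \emph{accepts} if its last register is not $0^w$. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem-words}
Let $w\ge2$. A circuit with $qw$ inputs and $S$ nodes, inputs included, can be converted in time $4^w\poly(S)$ into an equivalent word program with $q$ input registers and $O((S/w)\log S)$ instructions.
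\end{lemma}

An instruction will cost only a constant amount of distance, however long the words are.

\begin{lemma}
\label{lem-reduction}
Given a word program, one can construct in time $4^w\poly(q+m+w)$ a $(d,k)$-CSP formula $F$ with $O((q+m)2^w)$ variables, a center $\alpha$, and a radius
\[
 r=\frac{qw}{\log b}+O(q+m)
\]
with the following property. If the program accepts some input, then $B_r(\alpha)$ contains a solution of $F$. Otherwise $F$ is unsatisfiable.
\end{lemma}
\begin{proof}
Choose a color $a$ with $f_a(\lambda)=k/(k-1)$, and let $\alpha$ give the color $a$ to all variables. Call a variable \emph{active} if its color is not $a$.

We first build a tree of the kind used in Tunstall coding~\cite{tunstall}. A \emph{letter} is a pair $(i,c)$ with $i\in[k-1]$ and $c\ne a$, and its \emph{cost} is $d_G(a,c)$. The cost of a string is the sum of the costs of its letters. By the choice of $a$,
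\begin{equation}
\label{eq-kraft}
 \sum_{(i,c)}\lambda^{d_G(a,c)}=(k-1)\bigl(f_a(\lambda)-1\bigr)=1\ .
\end{equation}
Let $\rho=\lceil w/\log b\rceil$. The inner nodes of the tree are the strings of cost less than $\rho$. The children of an inner node are all its extensions by one letter. Every leaf then has cost at least $\rho$ and less than $\rho+d$. By~(\ref{eq-kraft}), the sum of $\lambda^{\mathrm{cost}}$ over all leaves is $1$. The number of leaves thus lies between $b^\rho\ge2^w$ and $b^{\rho+d}=O(2^w)$. There are fewer inner nodes than leaves, since there are at least two letters. Fix a surjection $\mathrm{val}$ from the leaves onto $\{0,1\}^w$.

For each input register $j$, inner node $u$ and $i\in[k-1]$, there is a variable $X_{j,u,i}$. We say that the child $u\,(i,c)$ is \emph{selected} for $j$ if $X_{j,u,i}=c$. The root is always selected. For each register $g$ and word $\omega$, there is a variable $Z_{g,\omega}$. The formula expresses the following conditions.
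\begin{enumerate}
\item If an inner node $u$ is selected for $j$, then one of $X_{j,u,1},\dots,X_{j,u,k-1}$ is active.
\item If a leaf $u$ is selected for $j$, then $Z_{j,\mathrm{val}(u)}$ is active.
\item For each instruction $g:=h(g',g'')$ and all words $\omega',\omega''$: if $Z_{g',\omega'}$ and $Z_{g'',\omega''}$ are active, then $Z_{g,h(\omega',\omega'')}$ is active.
\item For the last register $g$, the variable $Z_{g,0^w}$ is not active.
\end{enumerate}
A condition of type 1 is a constraint with at most $k$ literals. One literal says that $u$ is not selected, and the others are $(X_{j,u,i}\ne a)$. A condition of type 2 needs two literals. A condition of type 3 consists of the constraints
\[
 (Z_{g',\omega'}\ne c')\vee(Z_{g'',\omega''}\ne c'')\vee(Z_{g,h(\omega',\omega'')}\ne a)
 \qquad\text{for all }c',c''\ne a\ .
\]
Here we use $k\ge3$. Repeated literals and trivially true constraints are dropped. The last condition consists of $d-1$ constraints with one literal each.

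Suppose $F$ is satisfied. By condition 1, every selected inner node has a selected child. So for each $j$ some leaf $u_j$ is selected. Run the program on the words $\mathrm{val}(u_j)$. By conditions 2 and 3 and induction, $Z_{g,\omega}$ is active whenever register $g$ holds $\omega$ in this run. By condition 4, the run accepts.

Conversely, take an accepted input. For each $j$, choose a leaf whose value is the $j$-th input word, and recolor just those variables $X_{j,u,i}$ that are needed to select the path to it. For each register $g$, activate $Z_{g,\omega}$ for the one word $\omega$ that $g$ holds. All four conditions are met. The distance from $\alpha$ is at most $r:=q(\rho+d)+d(q+m)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-lower}]
Suppose some algorithm needs time $O(c^rn^e)$, and write $\log c/\log b=1-3\delta$ with $\delta>0$. Choose an integer $q\ge(e+2)/\delta$. Given a circuit as in Hypothesis~\ref{hyp}, let $w=\lceil N/q\rceil$ and add fewer than $q$ dummy inputs. Lemma~\ref{lem-words} gives a word program with $m=O(N/\log N)$ instructions. Lemma~\ref{lem-reduction} then gives an instance with
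\[
 n\le2^{N/q}\poly(N)\qquad\text{and}\qquad r=\frac{N}{\log b}+o(N)\ .
\]
Constructing and deciding this instance takes time at most
\[
 2^{(1-3\delta)N+(e+2)N/q+o(N)}=O\bigl(2^{(1-\delta)N}\bigr)\ ,
\]
contradicting the hypothesis. An algorithm for either search problem distinguishes the two cases: run it for the allotted time and check its output. \qed
\end{proof}

\begin{remark}
Lemma~\ref{lem-reduction} also gives evidence against subexponential ball search that is independent of Hypothesis~\ref{hyp}. A program with $w=\lceil\log N\rceil$ and $O(q^2)$ instructions tests whether $q$ vertices of an $N$-vertex graph form a clique. A ball search with base $c$ therefore detects $q$-cliques in time $O_q(N^{q\log c/\log b+e'})$, where $e'$ does not depend on $q$. Bases arbitrarily close to $1$ would make the exponent of $q$-clique detection $o(q)$.
\end{remark}

\subsection{Consequences for Covering Codes}

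The algorithms of~\cite{dantsin,scheder} search the ball of radius $r$ around every element of a code $\mathcal C\subseteq[d]^n$ whose balls cover $[d]^n$. With a ball search of base $c$, their time bound is $|\mathcal C|\,c^r\poly(n)$. At the base $b$, the graph cancels out.

\begin{proposition}
\label{prop-codes}
Every code $\mathcal C$ of covering $G$-radius $r$ has $|\mathcal C|\,b^r\ge(d(k-1)/k)^n$. If $G$ is vertex-transitive, some $r$ and $\mathcal C$ attain this bound up to a factor $\poly(n)$.
\end{proposition}
\begin{proof}
For every $\alpha$,
\[
 \lambda^r|B_r(\alpha)|\le\sum_\beta\lambda^{d_G(\alpha,\beta)}=\prod_vf_{\alpha_v}(\lambda)\le\Bigl(\frac k{k-1}\Bigr)^n .
\]
The balls cover $d^n$ points, which gives the first claim. If $G$ is vertex-transitive, the last inequality is an equality. There are at most $dn$ different distances, so for some $r$ all balls have volume $V\ge b^r(k/(k-1))^n/(dn)$. Every point lies in exactly $V$ balls. Hence $O(nd^n/V)$ random centers cover $[d]^n$ with positive probability. \qed
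\end{proof}

Under Hypothesis~\ref{hyp}, then, no choice of graph, code and ball search makes the bound $|\mathcal C|\,c^r$ smaller than Sch\"oning's.

For the directed cycle, the equation for $b$ becomes $b=k-(k-1)b^{1-d}$. Since $b\ge k-1$, we get $k-(k-1)^{2-d}\le b<k$. So the base $k$ of \texttt{G-searchball} is close to $b$ on long directed cycles. This explains why the bound of~\cite{scheder} comes so near to Sch\"oning's.

\section{Sch\"oning's Algorithm With Arbitrary Graphs}
\label{sec-walk}

Let $P$ be a stochastic matrix on $[d]$. The \emph{$P$-walk} starts with a uniformly random assignment. In each step it takes a violated constraint, picks one of its variables uniformly at random, and changes the color of that variable from $a$ to $c$ with probability $P(a,c)$. It stops when it reaches a solution. The modified algorithm of~\cite{scheder} is the case where $P$ is the simple random walk on $G$. As there, the choice of the violated constraint is arbitrary, so a guarantee has to hold for every rule.

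\begin{theorem}
\label{thm-walk}
Let $k\ge3$, $p=k/(d(k-1))$ and $0<\varepsilon<p$.
\begin{enumerate}
\item For every stochastic matrix $P$ there is a $\delta>0$ such that the following holds for all large $n$. There is a satisfiable formula on $n$ variables on which the $P$-walk, always taking the first violated constraint, succeeds within $2^{\delta n}$ steps with probability at most $(p+\varepsilon)^n$.
\item Let $P$ be the simple random walk on a strongly connected vertex-transitive graph, and let $n$ be large. On every satisfiable formula and under every rule for choosing constraints, the $P$-walk succeeds within $O(n)$ steps with probability at least $(p-\varepsilon)^n$.
\end{enumerate}
\end{theorem}

Put $\theta=(k-1)/k$, so that $p=1/(d\theta)$. For $y\in(0,1)$ define
\[
 Q=(1-y)\sum_{i\ge0}y^iP^i,\qquad h_c(a)=\frac{Q(a,c)}{Q(c,c)}\ .
\]
The matrix $Q$ is stochastic. It depends continuously on $y$ and tends to the identity as $y\to0$. Splitting a trajectory of $P$ at its first visit to $c$ shows that $h_c(a)=\E_a[y^{H_c}]$, where $H_c$ is the hitting time of $c$ and $y^\infty=0$. In particular, $h_c(c)=1$ and $h_c(a)\le y$ for $a\ne c$.

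Fix a solution $\beta$. A variable is \emph{right} if its current color agrees with $\beta$, and \emph{wrong} otherwise. For the current assignment $\alpha$, let $\Phi=\prod_vh_{\beta_v}(\alpha_v)$.

\begin{lemma}
\label{lem-walk}
Suppose a fraction $\vartheta$ of the variables in the chosen constraint is right, and each of these has $Q(\beta_v,\beta_v)=\mu$. Then the expected value of $\Phi$ after the step is $\Gamma(\vartheta,\mu)\,\Phi$, where
\[
 \Gamma(\vartheta,\mu)=\frac{1-(1-y)\,\vartheta/\mu}{y}\ .
\]
This factor is greater than $1$ if $\vartheta<\mu$, and less than $1$ if $\vartheta>\mu$.
\end{lemma}
\begin{proof}
We have $yPQ=Q-(1-y)I$. Hence $(Ph_c)(a)=h_c(a)/y$ for $a\ne c$, and $(Ph_c)(c)=\bigl(1-(1-y)/Q(c,c)\bigr)/y$. Average over the variables of the constraint. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-walk}]
Let $\eta>0$ be small in terms of $\varepsilon$, $d$ and $k$.

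\emph{Part 2.} By symmetry, $Q$ is doubly stochastic and its diagonal entries have a common value $\mu$. As $y\to1$, this value tends to the stationary probability $1/d<\theta$. So we can choose $y$ with $\theta<\mu<\theta+\eta$. A violated constraint contains a wrong variable and thus has $\vartheta\le\theta$. Each step therefore multiplies $\Phi$ in expectation by at least $\Gamma:=\Gamma(\theta,\mu)>1$. Hence $\Gamma^{-i}\Phi_i$, stopped when a solution is reached, is a submartingale. Since $\Phi\le1$,
\[
 (d\mu)^{-n}=\E[\Phi_0]\le\Pr[\text{success within }T\text{ steps}]+\Gamma^{-T}\ .
\]
Choose $T=O(n)$ with $\Gamma^{-T}\le d^{-n}/2$. The success probability is then at least $(d\mu)^{-n}/2\ge(p-\varepsilon)^n$.

\emph{Part 1.} Let $\mu=\min_cQ(c,c)$. Some column $c_1$ of $Q$ has sum at most $1$, and so
\begin{equation}
\label{eq-column}
 \sum_ah_{c_1}(a)\le\frac1\mu\ .
\end{equation}
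Suppose first that $\mu\ge\theta$ for all $y$. One color $c_1$ satisfies~(\ref{eq-column}) along a sequence $y\to1$. A trajectory of $P$ from a uniform color thus ever visits $c_1$ with probability at most $1/(d\theta)=p$. Take a formula whose only solution gives the color $c_1$ to all variables. The successive colors of the $n$ variables are initial segments of $n$ independent trajectories, so the walk succeeds with probability at most $p^n$.

Otherwise, we can choose $y$ with $\theta-\eta<\mu<\theta$. Then $\Gamma:=\Gamma(\theta,\mu)<1$. Let $c_0$ be a color with $Q(c_0,c_0)=\mu$, and let $c_1$ satisfy~(\ref{eq-column}). Call $s=\lceil\eta n\rceil$ of the variables \emph{guards}. Let $\beta$ give the color $c_0$ to the guards and $c_1$ to all other variables. The formula lists three groups of constraints, each constraint having exactly $k$ literals, in this order:
\begin{enumerate}
\item[(i)] all constraints on guards in which $\beta$ satisfies exactly one literal;
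\item[(ii)] all other constraints on guards that $\beta$ satisfies;
\item[(iii)] all constraints with $k-1$ literals $(g\ne c_0)$ on guards $g$, and one literal $(v\ne c)$ where $v$ is not a guard and $c\ne c_1$.
\end{enumerate}
Its only solution is $\beta$. Write $\Phi=\Phi'\Psi$, where $\Psi$ collects the factors of the guards. Put $\kappa=y^{s-k}$ and $T=\lfloor y(1-\Gamma)/\kappa\rfloor$. Then $T\ge2^{\delta n}$ for some $\delta>0$ and all large $n$. We claim that
\[
 Y_i=\Phi'_i\,\bigl(\Psi_i+(T-i)\kappa\bigr)\qquad(0\le i\le T),
\]
stopped when $\beta$ is reached, is a supermartingale. There are three cases.

If some guard is wrong and at least $k-1$ guards are right, the first violated constraint is in group (i). Then $\Phi'$ does not change, and Lemma~\ref{lem-walk}, applied to the guards alone, gives $\E[\Psi_{i+1}]=\Gamma\Psi_i\le\Psi_i$.

If fewer than $k-1$ guards are right, it is in group (ii). Again $\Phi'$ does not change. After the step at least $s-k$ guards are wrong, so $\Psi_{i+1}\le\kappa$ and $Y_{i+1}\le\Phi'_i(T-i)\kappa\le Y_i$.

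If all guards are right, it is in group (iii), and $\Psi_i=1$. Lemma~\ref{lem-walk} gives $\E[\Phi'_{i+1}\Psi_{i+1}]=\Gamma\Phi'_i$, and its proof gives $\E[\Phi'_{i+1}]\le\Phi'_i/y$. Hence
\[
 \E[Y_{i+1}]\le\Phi'_i\,(\Gamma+T\kappa/y)\le\Phi'_i\le Y_i\ .
\]

This proves the claim. We have $Y_i\ge0$ always, and $Y_i\ge1$ when $\beta$ is reached. By~(\ref{eq-column}), the walk succeeds within $T$ steps with probability at most
\[
 \E[Y_0]\le2\,\E[\Phi'_0]\le2\,(d\mu)^{-(n-s)}\ .
\]
For small $\eta$ and large $n$, this is at most $(p+\varepsilon)^n$. \qed
\end{proof}

\section{Conclusion and Open Problems}

Under Hypothesis~\ref{hyp}, Theorems~\ref{thm-upper} and~\ref{thm-lower} determine the optimal base of \PBall\ for every strongly connected graph and every $k\ge3$. For \Ball\ they determine it only when $G$ has twins. Without twins the lower bound still holds, but our algorithm may return a solution outside the ball. The most interesting remaining case is $d=2$.

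\begin{quotation}
\em Can a nearest solution of a $k$-CNF formula be found in time $(k-1+\varepsilon)^r\poly(n)$?
\end{quotation}

For $k=3$, this is essentially a question of Kutzkov and Scheder~\cite{kutzkov}. We also leave open the case $k=2$, where a constraint cannot simulate an instruction, and whether Hypothesis~\ref{hyp} can be weakened to circuits of arbitrary polynomial size.

\appendix

\section{Converting Circuits Into Word Programs}

We prove Lemma~\ref{lem-words} by divide and conquer, in the spirit of Pippenger's evaluation of circuits without random access~\cite{pippenger}.

\begin{proof}
Order the nodes topologically, with the inputs first. For a set $U$ of nodes, let $\pack(U)$ be the list of their values in this order, cut into $\lceil|U|/w\rceil$ words and padded with zeros. The input registers hold the packed inputs.

Suppose $U\subseteq U_1\cup U_2$. We claim that $\pack(U)$ can be computed from $\pack(U_1)$ and $\pack(U_2)$ with $O(1+(|U_1|+|U_2|)/w)$ instructions. Each word spans an interval of the node order, and the words of one list span disjoint intervals. So the number of pairs of a word of $\pack(U)$ and a word of $\pack(U_i)$ whose intervals meet is at most the total number of words in these two lists. For each such pair, one instruction copies the relevant bits into the target word under construction. This proves the claim.

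For an interval $I$ of gates, let $\mathrm{in}(I)$ be the set of nodes outside $I$ that feed a gate of $I$. These nodes precede $I$, and there are at most $2|I|$ of them. We compute $\pack(I)$ from $\pack(\mathrm{in}(I))$ recursively. If $|I|\le w/2$, both lists are single words, and one instruction suffices. Otherwise split $I$ into a first half $I_1$ and a second half $I_2$. We have
\[
 \mathrm{in}(I_1)\subseteq\mathrm{in}(I),\qquad
 \mathrm{in}(I_2)\subseteq\mathrm{in}(I)\cup I_1,\qquad
 I=I_1\cup I_2\ .
\]
By the claim, two recursive calls and $O(|I|/w)$ further instructions suffice.

Apply this to the interval of all gates, after using the claim once to extract the inputs that feed it. There are $O(\log S)$ levels of recursion, with $O(S/w)$ instructions each. A last instruction extracts the output bit. Each table has $4^w$ entries, and each entry can be computed in time $\poly(S)$. \qed
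\end{proof}

\end{document}
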